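# THE LEAST SQUARES LINE FOR FOUR BIVARIATE NORMAL OBSERVATIONS IS INADMISSIBLE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper asks how small a normal regression problem can be if least squares is to be inadmissible in it. In the introduction to his 1956 report [10], Stein considers regression with jointly normal predictors and response, judged by the mean squared error of prediction. He expects least squares to be inadmissible once there are enough predictors, and suggests three, or possibly two, as the number needed. We shall see that one can be enough, and shall find exactly when.

There are two models with two regression coefficients: one predictor with unknown means, and two predictors with known means. In both, the covariance matrix is unknown, and least squares has finite mean squared error if and only if the number $n$ of observations is at least 4. We prove the following.

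(i) If $n=4$, then in either model a single estimate has strictly smaller mean squared error than least squares for every non-zero linear function of the coefficients, at every parameter point. In particular, from four bivariate normal observations one can draw a line whose slope, intercept, ordinate at each fixed abscissa, and prediction of a new response are all better than those of the least squares line. The estimate is explicit apart from two small absolute constants.

(ii) If $n\ge5$, then in either model least squares is admissible for prediction and for each linear function separately. With only one coefficient it is admissible whenever its risk is finite. Thus (i) extends neither to a larger sample nor to a smaller model.

(iii) For the line with $n=4$, no estimate invariant under translations of the response improves on least squares, either for prediction or for the slope. The same holds for estimates invariant under increasing affine transformations of the predictor. These transformations form a triangular group of the kind on which [10] relies.

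The closest earlier work is that of Stein [11], who proved that least squares is minimax for prediction, inadmissible with three or more predictors, and admissible with one predictor when $n\ge6$. The bound $n\ge 6$ is also what one obtains from the theorem of James and Stein [8] on two-dimensional location parameters, which requires slightly more than four moments. The point of (ii) is therefore that it includes the boundary case $n=5$. Baranchik [1] gave explicit improvements for three or more predictors, and these have both of the invariance properties in (iii). Brown [4] showed that the usual intercept is inadmissible with two or more normal predictors of mean zero and known covariance matrix. Perng [9] and Fox [7] showed that a best invariant estimate of location can be inadmissible in low dimension when moment conditions fail. Their distributions are constructed for the purpose, whereas ours is the ordinary normal model with its nuisance parameters. We know of no earlier result of the form (i) or (iii).

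Several ideas are borrowed. We use the size of a sample mean, whose expectation is unknown, to improve an estimate built from second moments, as Stein [12] did for the variance. We also use the normal integration by parts of [13]. The proof of (ii) follows the method of Blyth [2], the connection with recurrence developed by Brown [3] and Eaton [6], and the Fourier criterion of Chung and Fuchs [5]. That connection also suggests why four is exceptional. When the distribution of the least squares error is weighted by its squared length, it has tails of Cauchy order at $n=4$, and a Cauchy random walk in the plane is transient. This remark is only motivation; the proofs below are direct.

Section 2 puts the problem in canonical form. Sections 3, 4 and 5 prove (i), (ii) and (iii) respectively.

**2. A canonical form for regression with two coefficients.** Suppose we observe $n$-dimensional vectors $X_1,X_2,Y$, with $n\ge2$, where

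$$X_2=\rho X_1+aX_0,\qquad Y=\theta_1X_1+\theta_2X_2+\sigma Y_0. \tag{2.1}$$

Here $X_0,Y_0$ are independent standard normal vectors, independent of $X_1$, and $\theta=(\theta_1,\theta_2)'$, $\rho$, $a>0$, $\sigma>0$ are unknown. There are two cases.

*Case I.* $X_1=(1,\dots,1)'$. The rows of $(X_2,Y)$ are a sample from an arbitrary non-singular bivariate normal distribution. The intercept is $\theta_1$ and the slope is $\theta_2$.

*Case II.* The coordinates of $X_1$ are independently normal with mean 0 and a common unknown positive variance. The rows of $(X_1,X_2,Y)$ are a sample from an arbitrary non-singular trivariate normal distribution with mean 0.

For an estimate $\delta$ of $\theta$, possibly randomized, put

$$M(\delta)=E(\delta-\theta)(\delta-\theta)'.$$

The mean squared error of $\xi'\delta$ is $\xi'M(\delta)\xi$. The *prediction risk* of [10] is $1+\sigma^{-2}\operatorname{tr}\Gamma M(\delta)$, where $\Gamma$ is the second moment matrix of a row of $(X_1,X_2)$. All expectations are over the predictors as well as the response.

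Let $q_1=X_1/|X_1|$, and write the component of $X_2$ orthogonal to $q_1$ as $Uq_2$, with $U>0$ and $|q_2|=1$. Put $Z_j=q_j'Y$, and let $R$ be the length of the residual vector $Y-Z_1q_1-Z_2q_2$. Any estimate is described by two statistics $g_1,g_2$ through

$$\delta_1X_1+\delta_2X_2=(Z_1+g_1)q_1+(Z_2+g_2)q_2. \tag{2.2}$$

The least squares estimate $\hat\theta$ has $g_1=g_2=0$.

Take $\sigma=1$, and define

$$u=q_1'X_0,\qquad v=U/a,\qquad e_j=q_j'Y_0,$$

$$m=|X_1|(\theta_1+\rho\theta_2),\qquad b=a\theta_2,\qquad \tau=\sqrt{1+b^2}.$$

Given $X_1$, the variables $u,e_1,e_2,v,R$ are independent. The first three are standard normal, $v^2$ is $\chi^2_{n-1}$, and $R^2$ is $\chi^2_{n-2}$. Moreover

$$Z_1=m+bu+e_1,\qquad Z_2=bv+e_2. \tag{2.3}$$

Put $w_1=|X_1|\{\delta_1-\theta_1+\rho(\delta_2-\theta_2)\}$ and $w_2=a(\delta_2-\theta_2)$. Taking components in (2.2) gives

$$w_2=\frac{e_2+g_2}{v},\qquad w_1=e_1+g_1-uw_2. \tag{2.4}$$

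For any $\xi$,

$$\xi'(\delta-\theta)=k_1w_1+k_2w_2,\qquad k_1=\frac{\xi_1}{|X_1|},\quad k_2=\frac{\xi_2-\rho\xi_1}{a}. \tag{2.5}$$

It follows that, for $\xi\ne0$, the mean squared error of $\xi'\hat\theta$ is finite exactly when $n\ge4$. For $n=4$ the density of $v$ is

$$\sqrt{2/\pi}\;v^2e^{-v^2/2},\qquad v>0. \tag{2.6}$$

We write $\varphi$ for the standard normal density. The letters $c,C$ denote positive constants which may change from line to line. In sections 3 and 5 they are absolute.

**3. An improvement on least squares for four observations.** Suppose $n=4$. For $\eta,\varepsilon>0$ put

$$t=\log(1+U^{-\eta}),$$

and define

$$\tilde\theta_2=\left\{1-\varepsilon\,\frac{t^{1/8}}{\big(1+Z_2^2/R^2\big)^{4/5}\,\big((1+t)^3+Z_1^2/R^2\big)^{3/8}}\right\}\hat\theta_2,\qquad
\tilde\theta_1=\frac{X_1'(Y-\tilde\theta_2X_2)}{|X_1|^2}. \tag{3.1}$$

In Case I, with observations $(x_i,y_i)$ and sample correlation $r$, we have $U^2=\sum(x_i-\bar x)^2$, $Z_1=2\bar y$, and $1+Z_2^2/R^2=1/(1-r^2)$. The new line passes through $(\bar x,\bar y)$, and its slope is the usual one multiplied by a number between $1-\varepsilon$ and 1.

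**Theorem 1.** *There are absolute constants $\eta_0,c_0>0$ with the following property. If $n=4$, $0<\eta\le\eta_0$ and $0<\varepsilon\le c_0\eta$, then in Cases I and II the matrix $M(\hat\theta)-M(\tilde\theta)$ is positive definite at every parameter point.*

Both estimates commute with rescaling of $Y$, so we may take $\sigma=1$. We condition on $X_1$ throughout. By (2.5), it is enough to show that $E(k_1w_1+k_2w_2)^2$ is strictly reduced for all $m,b,a$ and all constants $k_1,k_2$ with $k_1^2+k_2^2=1$. Put

$$k=k_2-k_1u.$$

We need two facts about $Z_1$. In their proofs we write $Z_1=m+\tau N$, so that $N$ is standard normal, $E(u\mid N)=bN/\tau$, and $E(u^2\mid N)\le1+N^2$.

**Lemma 1.** *If $A>0$ and $f(z)=(A^2+z^2)^{-3/8}$, then $|E\,uf(Z_1)|\le\frac32Ef(Z_1)$.*

*Proof.* Put $F(x)=Ef(x+N)$, so that $F'(x)=E\,Nf(x+N)$. After dividing $A$ and $m$ by $\tau$, it suffices to prove $|F'|\le\frac32F$ for every $A$.

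The function $F$ is even, and for $x\ge0$

$$F'(x)=\int_0^\infty f'(z)\{\varphi(z-x)-\varphi(z+x)\}\,dz\le0.$$

Since $zf'(z)\ge-\frac34f(z)$,

$$F''(x)+xF'(x)=E\,(x+N)f'(x+N)\ge-\tfrac34F(x).$$

Thus $\ell=-F'/F$ satisfies $\ell(0)=0$ and $\ell'\le\frac34+\ell^2-x\ell$. For $x\geq 0$, the function $\ell_0(x)=\min(\frac34x,\frac32)$ satisfies the reverse inequality except at its corner. Hence

$$(\ell-\ell_0)'\le(\ell+\ell_0-x)(\ell-\ell_0),$$

and an integrating factor gives $0\le\ell\le\ell_0\le\frac32$ on $x\ge0$. ∎

**Lemma 2.** *Let $\nu$ be $3/4$ or $7/8$, and let $\kappa$ be $1$ or $k^2$. For all $A>0$,*

$$c(A+\tau+|m|)^{-\nu}\le E\,\kappa\,(A^2+Z_1^2)^{-\nu/2}\le C(A+\tau+|m|)^{-\nu}.$$

*Proof.* On the event $|u|\le1$, $|e_1|\le1$ we have $|Z_1|\le|m|+2\tau$. The integral of $\kappa$ over this event is at least an absolute positive constant, since the term in $k_1k_2$ vanishes by symmetry. This gives the lower bound.

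Since $\kappa\le1+u^2$, the expectation is at most $2A^{-\nu}$. With $\mu=m/\tau$, it is also at most

$$\tau^{-\nu}\int|\mu+x|^{-\nu}(2+x^2)\varphi(x)\,dx.$$

For $|\mu|\le1$ the integral is bounded, because $\nu<1$. For $|\mu|>1$, the region $|\mu+x|\ge|\mu|/2$ contributes at most $C|\mu|^{-\nu}$. On the remaining region $(2+x^2)\varphi(x)\le C/|\mu|$, and its contribution has the same bound. The expectation is therefore at most $C\min\{A^{-\nu},(\tau+|m|)^{-\nu}\}$, as required. ∎

*Proof of Theorem 1.* Write $T=1+t$ and $A=T^{3/2}$. These are functions of $v$, since $U=av$. Put

$$\psi(z)=z\,(1+z^2/R^2)^{-4/5},\qquad H=t^{1/8}(A^2+Z_1^2/R^2)^{-3/8}.$$

The estimate (3.1) has $g_1=0$ and $g_2=-\varepsilon\psi(Z_2)H$, and

$$|\psi|\le R,\qquad 0<H\le1/T. \tag{3.2}$$

By (2.4), $k_1w_1+k_2w_2=k_1e_1+k(e_2+g_2)/v$. The reduction in mean squared error is therefore $2\varepsilon G-\varepsilon^2Q$, where

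$$G=E\left[\Big(k_1e_1+\frac{ke_2}{v}\Big)\frac{k\,\psi(Z_2)H}{v}\right],\qquad
Q=E\,\frac{k^2\psi(Z_2)^2H^2}{v^2}. \tag{3.3}$$

Both expectations converge absolutely by (3.2). We shall show that, for small $\eta$, $G$ is positive and at least $c\eta Q$.

First we obtain an exact formula for $G$. Hold $R$ fixed, and call the conditional expectation $G_R$. Let $E_0$ denote expectation over $u,e_1$ only. Define

$$\bar\psi(x)=\int\psi(x+z)\varphi(z)\,dz,\qquad P(v)=\int_0^v\bar\psi'(bs)\,ds.$$

Given $v$, the expectations of $\psi(Z_2)$ and $e_2\psi(Z_2)$ are $bP(v)$ and $P'(v)$. By (2.6),

$$G_R=\sqrt{2/\pi}\int_0^\infty e^{-v^2/2}\big\{vP(v)\,k_1b\,E_0(e_1kH)+P'(v)E_0(k^2H)\big\}\,dv. \tag{3.4}$$

Since $b\,\partial H/\partial e_1=\partial H/\partial u$, normal integration by parts gives

$$b\,E_0(e_1kH)=E_0\Big(k\frac{\partial H}{\partial u}\Big)=E_0\{(uk+k_1)H\}.$$

Let $D=-v\,\partial/\partial v$. Then $Dt=\eta(1-e^{-t})$, and

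$$DH=\eta(1-e^{-t})\,H\left\{\frac1{8t}-\frac9{8T}\,\frac{A^2}{A^2+Z_1^2/R^2}\right\}. \tag{3.5}$$

In particular $DH$ is bounded. Integrate the second term of (3.4) by parts in $v$. The boundary terms vanish, because $P(v)/v$ and $H$ are bounded. Using $k^2+k_1uk+k_1^2=1-k_1k_2u$, we find

$$G_R=\sqrt{2/\pi}\int_0^\infty e^{-v^2/2}\,\frac{P(v)}v\,\Big[v^2E_0\{(1-k_1k_2u)H\}+E_0(k^2DH)\Big]\,dv. \tag{3.6}$$

This is where $n=4$ matters. The factor $v^2$ in (2.6) has cancelled the factor $v^{-2}$ in (3.3), so no power of $v$ was differentiated.

Next we bound the factors in (3.6). Since $|k_1k_2|\le\frac12$, Lemma 1, with $RA$ in place of $A$, gives

$$E_0\{(1-k_1k_2u)H\}\ge\tfrac14E_0H. \tag{3.7}$$

In (3.5), use $t/T\le1-e^{-t}\le1$, and bound the fraction $A^2/(A^2+Z_1^2/R^2)$ by its sixteenth root. This gives

$$DH\ge\frac{\eta}{8T}\Big\{H-9\,t^{1/8}A^{1/8}(A^2+Z_1^2/R^2)^{-7/16}\Big\}. \tag{3.8}$$

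For $x>0$,

$$\bar\psi(x)=\int_0^\infty\psi(z)\{\varphi(z-x)-\varphi(z+x)\}\,dz, \tag{3.9}$$

and the kernel is positive. Suppose for the moment that $R=1$. The function $\bar\psi$ is smooth and odd, and $\bar\psi'(0)=\int z\psi(z)\varphi(z)\,dz>0$. Also

$$|\psi(x+z)|\le C(1+|x|)^{-3/5}(1+|z|)^{3/5},$$

so that $x^{3/5}\bar\psi(x)\to1$ as $x\to\infty$ by dominated convergence. Now $P(v)/v=\bar\psi(bv)/(bv)$, interpreted as $\bar\psi'(0)$ when $b=0$. Hence

$$c(1+|b|v)^{-8/5}\le\frac{P(v)}v\le C(1+|b|v)^{-8/5},\qquad
E\{\psi(Z_2)^2\mid v\}\le C(1+|b|v)^{-6/5}. \tag{3.10}$$

For general $R$ and any $s>0$,

$$\frac{\min(R,1)^2}{s^2+z^2}\le\frac1{s^2+z^2/R^2}\le\frac{\max(R,1)^2}{s^2+z^2}.$$

By this and (3.9), the bounds (3.10), and those of Lemma 2 with $Z_1/R$ in place of $Z_1$, remain valid after multiplying the lower bounds by fixed positive powers of $\min(R,1)$ and the upper bounds by fixed positive powers of $\max(R,1)$. All such powers have finite positive expectations. Averaging over $R$ therefore changes only the absolute constants.

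Put

$$h=t^{1/8}(A+\tau+|m|)^{-3/4},\qquad p_\alpha(v)=(1+|b|v)^{-\alpha}e^{-v^2/2}.$$

From (3.6)–(3.10) and Lemma 2,

$$G\ge c\int_0^\infty p_{8/5}\,v^2h\,dv+c\eta\int_0^\infty p_{8/5}\,\frac hT\,dv-C\eta\int_0^\infty p_{8/5}\,\frac hT\Big(\frac A\tau\Big)^{1/8}dv. \tag{3.11}$$

Similarly, since $H^2\le H/T$,

$$Q\le C\int_0^\infty p_{6/5}\,\frac hT\,dv. \tag{3.12}$$

It remains to compare these integrals. We have $|D\log t|\le\eta$ and $|D\log T|\le\eta$. Thus $D\log A$ and $D\log(A+\tau+|m|)$ are at most $3\eta/2$ in absolute value. Consequently each of the functions $f=h$, $h/T$, $hA^{1/8}/T$ satisfies $|D\log f|\le3\eta$.

Take $\eta\le1/45$, and use an asterisk for values at $v=1/\tau$. For these three functions,

$$\frac{f_*}{\Lambda(\tau v)}\le f(v)\le f_*\Lambda(\tau v),\qquad \Lambda(x)=\max(x,1/x)^{1/15}. \tag{3.13}$$

Restricting the first integral in (3.11) to $1\le v\le2$ shows that it is at least

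$$c\,h_*\tau^{-8/5-1/15}=c\,h_*\tau^{-5/3}.$$

Restricting the second to $1/(2\tau)\le v\le1/\tau$ shows that it is at least $c\,h_*/(\tau T_*)$.

For the upper bounds, $1+\tau v\le(1+v)(1+|b|v)$ implies $p_{8/5}\le p_{6/5}\le C(1+\tau v)^{-6/5}$. Since $6/5-1/15>1$,

$$\int_0^\infty(1+\tau v)^{-6/5}\Lambda(\tau v)\,dv\le C/\tau.$$

Put $s=A_*/\tau$, so that $T_*\tau^{-2/3}=s^{2/3}$. We have proved

$$G\ge\frac{h_*}{\tau T_*}\big\{c\,s^{2/3}+c\eta-C\eta\,s^{1/8}\big\},\qquad Q\le C\,\frac{h_*}{\tau T_*}, \tag{3.14}$$

with constants independent of $\eta,m,b,a,k_1,k_2$.

Fix these constants, and choose $s_0>0$ with $Cs_0^{1/8}=c/2$. For $s\le s_0$ the expression in braces is at least $c\eta/2$. For $s\ge s_0$ it is at least $c\eta$, provided

$$\eta\le\eta_0=\min\{1/45,\ (c/C)\,s_0^{13/24}\}.$$

Thus

$$2\varepsilon G-\varepsilon^2Q\ge\varepsilon\,(c\eta-C\varepsilon)\frac{h_*}{\tau T_*}>0$$

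whenever $0<\varepsilon\le c\eta/(2C)$. Averaging over $X_1$ completes the proof. ∎

We have not evaluated $\eta_0$ and $c_0$, and we do not claim that the gain is of practical size. The proof works for any fixed non-zero $X_1$, but averaging over $X_2$ is essential, since for a fixed design each $\xi'\hat\theta$ is admissible.

**4. Admissibility for five or more observations.** One further observation removes the possibility of improving even a single linear function, and this is so even if the nuisance parameters are known.

**Theorem 2.** *Let $n\ge5$ in Case I or II. Fix $\sigma$, the distribution of the predictors, and a matrix $L$ with two columns. If an estimate $\delta$ of $L\theta$ satisfies*

$$E|\delta-L\theta|^2\le E|L\hat\theta-L\theta|^2\quad\text{for all }\theta,$$

*then $\delta=L\hat\theta$ almost surely.*

The distributions in each model are mutually absolutely continuous, so the conclusion holds at every parameter point. Taking $L=\xi'$ gives admissibility for each linear function, and taking $L=\Gamma^{1/2}$ gives admissibility for prediction. We state the main step in a form that can be used again.

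**Lemma 3.** *Let $d$ be 1 or 2. Let $W$ be a random $d$-vector, $N$ a random vector, and $V$ a random element. Suppose that $(-W,-N,V)$ has the same distribution as $(W,N,V)$, that $W$ has a conditional density given $V$, and that*

$$\Pr\{|W|+|N|>s\}\le Cs^{-d-2}\qquad(s>0). \tag{4.1}$$

*If $g$ is measurable and $E|N+g(\theta+W,V)|^2\le E|N|^2$ for all $\theta\in\mathbb R^d$, then $g(\theta+W,V)=0$ almost surely for every $\theta$.*

*Proof.* The hypothesis gives $E|g|^2\le4E|N|^2$ and $E|g|^2\le-2E\,N'g$ for every $\theta$. For a real square integrable function $f$, put $f_\pm=f(z\pm W)$ and

$$I(f)=\int f(\theta)^2E|g(\theta+W,V)|^2\,d\theta<\infty.$$

Changing variables and using the symmetry, we obtain

$$I(f)=\tfrac12E\int|g(z,V)|^2(f_+^2+f_-^2)\,dz\le E\int N'g(z,V)(f_+^2-f_-^2)\,dz.$$

Factor the difference of squares and apply the Schwarz inequality, with $(f_++f_-)^2\le2(f_+^2+f_-^2)$. This gives

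$$I(f)\le4E\Big\{|N|^2\int(f_+-f_-)^2dz\Big\}. \tag{4.2}$$

Take $f(z)=\int\cos(\omega'z)\,p(\omega)\,d\omega$, where $p$ is a bounded even probability density. By Plancherel's theorem, the right side of (4.2) is a constant times

$$\int p(\omega)^2\,E\{|N|^2\sin^2(\omega'W)\}\,d\omega.$$

Put $S=|W|+|N|$. For $0<|\omega|\le\frac12$, the inner expectation is at most

$$4|\omega|^2\int_0^{1/|\omega|}s^3\Pr(S>s)\,ds+2\int_{1/|\omega|}^\infty s\Pr(S>s)\,ds\le C|\omega|^d\log\frac1{|\omega|}.$$

For $j\ge3$ let $p_j(\omega)=\{K_j|\omega|^d\log(1/|\omega|)\}^{-1}$ on $1/j\le|\omega|\le1/2$, and 0 elsewhere. The normalizing constants $K_j$ tend to infinity. The corresponding functions $f_j$ therefore satisfy $I(f_j)\le C/K_j\to0$. Also $p_j$ concentrates at the origin, so $f_j\to1$ pointwise.

Fatou's lemma now gives $E\int|g(z,V)|^2dz=0$. The conclusion follows because $W$ has a conditional density. ∎

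*Proof of Theorem 2.* Let $V$ consist of $X_1$, $X_2$, the residual vector, and any auxiliary randomization. The data are equivalent to $(\hat\theta,V)$. The distribution of $(\hat\theta-\theta,V)$ does not depend on $\theta$, and given $V$ the vector $\hat\theta-\theta$ is non-singular normal with mean 0. Moreover

$$\Pr\{|\hat\theta-\theta|>s\}\le Cs^{-(n-1)}. \tag{4.3}$$

Indeed, in Case II each coordinate is a constant multiple of a Student variable with $n-1$ degrees of freedom. In Case I, (2.4) expresses each coordinate as a fixed linear combination of $e_1$, $e_2/v$ and $ue_2/v$. Each of these has the stated tail bound, the last by conditioning on $u$.

For $n\ge5$ we may therefore apply Lemma 3 with $d=2$, $W=\hat\theta-\theta$, $N=LW$ and $g=\delta-L\hat\theta$. ∎

With one predictor and known means there is only one coefficient, and the least squares error is a multiple of a Student variable with $n$ degrees of freedom. The risk is finite exactly when $n\ge3$, and then Lemma 3 applies with $d=1$. This completes the proof of (ii).

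**5. Non-existence of an invariant improvement.** We return to Case I with $n=4$. Call an estimate invariant under a transformation of the $(x,y)$ plane if transforming the observations transforms the fitted line in the same way. The estimate (3.1) is invariant under translations of $x$ and changes of scale in $y$. However, it uses the origin of $y$ through $Z_1$, and the unit of $x$ through $t$. We now show that neither dependence can simply be removed.

**Theorem 3.** *In Case I with $n=4$, let $\delta$ be invariant under either*

(a) *all transformations $y\to y+\beta$, or*

(b) *all transformations $x\to\alpha x+\beta$ with $\alpha>0$.*

*If the prediction risk of $\delta$ nowhere exceeds that of $\hat\theta$, then $\delta=\hat\theta$ almost surely. If the mean squared error of $\delta_2$ nowhere exceeds that of $\hat\theta_2$, then $\delta_2=\hat\theta_2$ almost surely.*

*Proof.* Fix $\sigma=1$ and the distribution of the predictor. Under (a), $\delta-\hat\theta$ is a function of $\hat\theta_2$ and the $V$ used for Theorem 2. Apply Lemma 3 with $d=1$, $W=\hat\theta_2-\theta_2$ and $N=L(\hat\theta-\theta)$, where $L=\Gamma^{1/2}$ or $L=(0,1)$. Condition (4.1) is supplied by (4.3). This proves both assertions under (a).

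Under (b), the statistic $g=(g_1,g_2)$ of (2.2) depends on $X_2$ only through $q_2$. It is thus a function of $Z=(Z_1,Z_2)$ and of a variable $V_0$ consisting of $q_2$, the residual vector and any randomization. The distribution of $V_0$ is fixed, and $V_0$ is independent of $(u,v,e_1,e_2)$.

Consider first prediction. The loss is $1+w_2^2+w_1^2/4$, which is strictly convex in $g$. Averaging $g$ over $V_0$ lowers the risk unless it leaves $g$ unchanged almost surely. It therefore suffices to prove $g=0$ when $g=g(Z)$.

For least squares, $E(w_2^2+w_1^2/4)=3/2$. Put

$$\Omega=E\Big\{\frac{g_2^2}{v^2}+\frac14\Big(g_1-\frac{ug_2}v\Big)^2\Big\}.$$

The hypothesis gives, by the triangle inequality and by expanding (2.4) respectively,

$$\Omega\le6,\qquad
\Omega\le-2E\frac{e_2g_2}{v^2}-\frac12E\Big\{\Big(e_1-\frac{ue_2}v\Big)\Big(g_1-\frac{ug_2}v\Big)\Big\}. \tag{5.1}$$

The first bound, which also holds before averaging over $V_0$, shows by the Schwarz inequality that $g$ and all terms in the expanded product are integrable.

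Let $1\le\tau\le\lambda$ and $b_0=\sqrt{\tau^2-1}$. Average (5.1) over $b=\pm b_0$, with equally likely signs, and over an independent normal $m$ with mean 0 and variance $\lambda^2-\tau^2$. From now on $E$ and $\Omega$ include this averaging. Then $Z_1$ is normal with mean 0 and variance $\lambda^2$, and is independent of the sign, $v$ and $e_2$. Given these four variables, and with $p=(Z_1^2-\lambda^2)/\lambda^4$, the conditional expectations of $u,\ e_1,\ u^2,\ ue_1$ are respectively

$$bZ_1/\lambda^2,\qquad Z_1/\lambda^2,\qquad 1+b^2p,\qquad bp. \tag{5.2}$$

Define $E^*(\,\cdot\,)=E(v^{-2}\,\cdot\,)$. By (2.6) this is expectation for a probability measure. Under it, $\zeta=\pm v$, with the sign chosen above, is standard normal, and $Z_2=b_0\zeta+e_2$. Thus $Z_1,Z_2$ are independently normal with means 0 and variances $\lambda^2,\tau^2$, and $\zeta-b_0e_2$ is independent of $Z$. Consequently

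$$E^*(e_2\mid Z)=\frac{Z_2}{\tau^2},\qquad E^*\{\zeta(\zeta-b_0e_2)\mid Z\}=1, \tag{5.3}$$

$$E^*(v^2\mid Z)=\frac1{\tau^2}+\frac{b_0^2Z_2^2}{\tau^4}\ge\frac{1+Z_2^2}{\tau^2(1+Z_2^2/\tau^2)}. \tag{5.4}$$

By (5.2) and (5.3), the terms on the right of (5.1) are given by

$$E\frac{e_2g_2}{v^2}=\frac{E^*Z_2g_2}{\tau^2},$$

$$E\Big(e_1-\frac{ue_2}v\Big)g_1=\frac{E^*\zeta(\zeta-b_0e_2)Z_1g_1}{\lambda^2}=\frac{E^*Z_1g_1}{\lambda^2},$$

$$-E\Big(e_1-\frac{ue_2}v\Big)\frac{ug_2}v=E^*\{e_2-b_0p(\zeta-b_0e_2)\}g_2=\frac{E^*Z_2g_2}{\tau^2}.$$

Hence

$$\Omega\le-\frac5{2\tau^2}E^*Z_2g_2-\frac1{2\lambda^2}E^*Z_1g_1. \tag{5.5}$$

We also need lower bounds for $\Omega$. Clearly $\Omega\ge E^*g_2^2$. With $\bar u=bZ_1/\lambda^2$ we have $|\bar u|\le|Z_1|/\lambda$, so

$$g_1^2\le(1+Z_1^2/\lambda^2)\{(g_1-\bar ug_2/v)^2+g_2^2/v^2\}.$$

Conditional Jensen's inequality now gives

$$E^*\frac{v^2g_1^2}{1+Z_1^2/\lambda^2}\le4\Omega. \tag{5.6}$$

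Let $B(\lambda,\tau)$ be the rectangle $|z_1|\le\lambda$, $|z_2|\le\tau$, and put

$$\gamma(z)=\exp\Big(-\frac{z_1^2}{2\lambda^2}-\frac{z_2^2}{2\tau^2}\Big),\qquad
I_1=\frac1{\lambda^2}\int|z_1g_1|\gamma\,dz,\qquad I_2=\frac1{\tau^2}\int|z_2g_2|\gamma\,dz.$$

Combine (5.4)–(5.6) with $E^*g_2^2\le\Omega\le6$, and multiply by $2\pi\lambda\tau$. The result is

$$\int_{B(\lambda,\tau)}\Big\{g_2^2+\frac{1+z_2^2}{\tau^2}\,g_1^2\Big\}dz\le C\min\{\lambda\tau,\ I_1+I_2\}. \tag{5.7}$$

We show that this forces $g=0$. Restrict $1\le\tau\le\lambda$ to powers of 2, and put

$$J(\lambda)=\int_{B(\lambda,\lambda)}\Big\{g_2^2+\Big(\frac{1+|z_2|}{\lambda}\Big)^{3/4}g_1^2\Big\}dz,\qquad
K(\lambda)=\sum_{j\ge0}8^{-j}J(2^j\lambda)^{1/2}.$$

The function $(|z_1|/\lambda+|z_2|/\tau)\gamma$ is at most $C\sum_{j\geq 0}16^{-j}\mathbf 1_{B_j}$, where $B_j=B(2^j\lambda,2^j\tau)$. The area of $B_j$ is $4^{j+1}\lambda\tau$, and

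$$\int_{B_j}\Big(\frac{2^j\lambda}{1+|z_2|}\Big)^{3/4}dz\le C\,4^j\lambda^2(\tau/\lambda)^{1/4}.$$

The Schwarz inequality on each $B_j$ therefore gives

$$I_1\le C(\tau/\lambda)^{1/8}K(\lambda),\qquad I_2\le C(\lambda/\tau)^{1/2}K(\lambda). \tag{5.8}$$

Multiply (5.7) by $(\tau/\lambda)^{3/4}$ and sum over $\tau=1,2,4,\dots,\lambda$. The sum of the left sides is at least $cJ(\lambda)$. To see this, use the term $\tau=\lambda$ for $g_2$, and for $g_1$ at a point $z$ use the least $\tau\ge|z_2|$. Thus

$$J(\lambda)\le C\lambda^2,\qquad J(\lambda)\le CK(\lambda). \tag{5.9}$$

If $J(\lambda)\le C_1\lambda^\alpha$ for all $\lambda$, with $0\le\alpha\le2$, the second inequality gives $J(\lambda)\le C_2C_1^{1/2}\lambda^{\alpha/2}$, where $C_2$ is absolute. Starting from the first inequality and iterating, we obtain $J(\lambda)\le C_2^2$. In particular, $g_2$ is square integrable over the plane, and $I_1\le C(\tau/\lambda)^{1/8}$.

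Now hold $\lambda/\tau$ fixed and let $\tau\to\infty$. By dominated convergence,

$$I_2^2\le\frac{2\pi\lambda}{\tau}\int g_2^2\,\frac{z_2^2}{\tau^2}\,\gamma\,dz\longrightarrow0.$$

Hence (5.7) gives $\int g_2^2\,dz\le C(\tau/\lambda)^{1/8}$. The ratio $\tau/\lambda$ can be arbitrarily small, so $g_2=0$ almost everywhere, and $I_2=0$. Holding $\tau$ fixed in (5.7) and letting $\lambda\to\infty$ then gives $g_1=0$ almost everywhere on each strip $|z_2|\le\tau$. This proves the assertion for prediction.

For the slope the loss is proportional to $w_2^2$, and only $g_2$ enters. The same reduction and averaging give $E^*g_2^2\le4$ and $E^*g_2^2\le-2E^*Z_2g_2/\tau^2$. These imply (5.7) with $g_1$ replaced by 0, so again $g_2=0$. ∎

Thus for four observations the least squares line is admissible for prediction in each of the two invariant classes, although outside them all its ordinates can be improved at once. We do not know how large the improvement can be at a given parameter point, nor do we know an explicit admissible estimate which achieves an improvement.

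## REFERENCES

[1] A. J. Baranchik, "Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables," *Ann. Statist.*, Vol. 1 (1973), pp. 312–321.

[2] C. R. Blyth, "On minimax statistical decision procedures and their admissibility," *Ann. Math. Statist.*, Vol. 22 (1951), pp. 22–42.

[3] L. D. Brown, "Admissible estimators, recurrent diffusions, and insoluble boundary value problems," *Ann. Math. Statist.*, Vol. 42 (1971), pp. 855–903.

[4] L. D. Brown, "An ancillarity paradox which appears in multiple linear regression," *Ann. Statist.*, Vol. 18 (1990), pp. 471–493.

[5] K. L. Chung and W. H. J. Fuchs, "On the distribution of values of sums of random variables," *Mem. Amer. Math. Soc.*, No. 6 (1951).

[6] M. L. Eaton, "A statistical diptych: admissible inferences—recurrence of symmetric Markov chains," *Ann. Statist.*, Vol. 20 (1992), pp. 1147–1179.

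[7] M. Fox, "An inadmissible best invariant estimator: the i.i.d. case," *Ann. Statist.*, Vol. 9 (1981), pp. 1127–1129.

[8] W. James and C. Stein, "Estimation with quadratic loss," *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, Vol. 1 (1961), pp. 361–379.

[9] S. K. Perng, "Inadmissibility of various 'good' statistical procedures which are translation invariant," *Ann. Math. Statist.*, Vol. 41 (1970), pp. 1311–1321.

[10] C. Stein, "Some problems in multivariate analysis, Part I," Technical Report No. 6, Department of Statistics, Stanford University (1956).

[11] C. Stein, "Multiple regression," *Contributions to Probability and Statistics: Essays in Honor of Harold Hotelling*, Stanford University Press (1960), pp. 424–443.

[12] C. Stein, "Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean," *Ann. Inst. Statist. Math.*, Vol. 16 (1964), pp. 155–160.

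[13] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, Vol. 9 (1981), pp. 1135–1151.
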